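# On Removing Excess Capacity from Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based capacity bounds for deep networks contain the product of the layers' spectral norms, which typically grows exponentially with depth. Graf et al. observed that much of this capacity can be constrained away, and suggested that networks are *compressible with respect to weight norms*. We prove a general form of this compressibility. Every classifier on $\{0,1\}^d$ with a Boolean circuit of size $S$, of any depth, is represented exactly by a ReLU network of size polynomial in $S$ whose product of spectral norms is within a factor $1+\epsilon$ of the classifier's own Lipschitz constant. As a consequence, three measures of a task are polynomially equivalent: its least norm-based capacity, its least parameter-counting capacity, and its circuit size. For real inputs, we approximate any ReLU network at polynomial cost in size, with a product of norms that is nearly linear in $d$ times the true Lipschitz constant.

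## 1 Introduction

Spectrally normalized margin bounds [2] control a network's capacity through the Lipschitz constants of its layers and the $(2,1)$ group norm distances of its weights to reference weights. The Lipschitz constants enter as a product. This product can be exponentially larger than the Lipschitz constant of the function that the network computes.

Graf et al. [1] asked how much of this capacity a task needs. They derived one bound driven by norms (♣) and one driven by the number of parameters (♠). By training under constraints, they lowered (♣) by up to several orders of magnitude without losing test accuracy. They took this as evidence for a compressibility of weight norms that complements pruning. Two theoretical questions arise.

(**Q1**) Can the exponential factor *always* be removed, or do some small deep networks compute functions that need it?

(**Q2**) Which property of a task determines the capacity that remains?

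Layer-by-layer constructions do not settle (**Q1**). Copying a wire costs a factor $\sqrt2$ in the Euclidean norm, and these factors accumulate with depth. Re-amplifying a weakened signal costs as much as it gains. Universal approximation does not settle it either, since capacity also grows with the size of the approximating network.

We make the following **contributions**.

1. On discrete inputs, the product of Lipschitz constants can be compressed to $1+\epsilon$ times its trivial lower bound, at polynomial cost in size (Theorem 3.3). Theorem 3.4 gives a counterpart for real inputs.
2. A single hypothesis class with polynomially bounded (♣) contains all classifiers of a given circuit size (Theorem 3.5). Minimized over the networks that solve a task, both (♣) and (♠) are polynomially equivalent to the task's circuit size (Theorem 3.6). This answers (**Q1**) and (**Q2**) up to polynomials.

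## 2 Related Work

Compression-based bounds [3] turn norm or stability assumptions into a small number of parameters. Our main result goes in the opposite direction. Other works avoid the product of norms by changing the capacity measure [4]. In particular, Wei et al. [5] note that norm-based bounds are exponential in depth for the direct simulation of a Boolean circuit, and obtain polynomial sample complexity through the all-layer margin. We keep the original bound and the ordinary margin, and change the network.

Anil et al. [6] asked whether spectrally constrained networks approximate all 1-Lipschitz functions. This has been established for certain residual networks [7] and, recently, for plain ReLU networks [8, 9]. These theorems cover all 1-Lipschitz targets. To our knowledge, they give no size bound that is polynomial in the size of an unconstrained network for the target. In the $l_\infty$ norm, studied for Boolean functions in [10], copying is free. The Boolean analogue of our Euclidean setting is the comparator circuit, which cannot copy and is conjectured to be weaker than general circuits [11].

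Our proof draws on the verification of computations. Feige and Kilian [12] locate the first disagreement between two claimed computations using polynomial fingerprints. No-signaling proofs [13, 14] certify computations by locally consistent distributions, which leads to linear programs of quasi-polynomial size. Hrubeš [16] derives, from a circuit, small nonnegative factorizations of the Hamming distance minus a sufficiently small positive number. We need polynomial size, polynomially bounded coefficients and a sharp constant simultaneously.

## 3 Capacity Analysis

Section 3.2 collects rules for building networks with a controlled product of norms. Sections 3.3 and 3.4 state the compression theorems, and Section 3.5 derives the consequences for capacity. All proofs are in the appendix.

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|A^\top\|_{2,1}$ for the sum of the norms of the rows of $A$, and $\sigma$ for the ReLU. A *ReLU network* is a map
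$$g=\phi_L\circ\sigma\circ\phi_{L-1}\circ\dots\circ\sigma\circ\phi_1,\qquad \phi_l(z)=A_lz+c_l .$$
Its product of norms and its spectral complexity are
$$\Pi(g)=\prod_{l}\|A_l\|,\qquad \Gamma(g)=\Pi(g)\Bigg(\sum_l\bigg(\frac{\|A_l^\top\|_{2,1}}{\|A_l\|}\bigg)^{2/3}\Bigg)^{3/2}.$$
The network is *bias-free* if all $c_l=0$. Bias-free networks receive the input $(x,1)$. The margin of $g$ at $(x,y)$ is $g(x)_y-\max_{i\ne y}g(x)_i$.

Let $\mathcal F$ be a class of bias-free networks with $\|A_l\|\le s_l$ and $\|(A_l-M_l)^\top\|_{2,1}\le b_l$, for fixed reference weights $M_l$. Let $\mathcal F_\gamma$ be its composition with the ramp loss at margin $\gamma$. By [1, Theorem 3.5], which extends [2], the empirical Rademacher complexity on $n$ inputs of norm at most $\rho$ satisfies
$$\hat{\mathfrak R}(\mathcal F_\gamma)\le\frac4n+\frac{12(1+\log n)}{\sqrt n}\sqrt{\log(2W_{\max})}\Big(\sum_l\big\lceil\tilde C_l^{2/3}\big\rceil\Big)^{3/2},\qquad \tilde C_l=\frac{4\rho}\gamma\Big(\prod_ks_k\Big)\frac{b_l}{s_l}.\tag{♣}$$
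Here $W_{\max}$ is the largest number of parameters in a layer. For zero references, (♣) is driven by $\Gamma$. The second bound of that theorem, (♠), is driven by the square root of the number of parameters times $\log\Gamma$.

A *circuit* for a classifier $f:\{0,1\}^d\to\{1,\dots,\kappa\}$, $\kappa\ge2$, consists of NAND gates and outputs the one-hot vector $e_{f(x)}$. Its size counts inputs, gates and outputs. We use the standard fact that polynomial-time algorithms have polynomial-size circuits. Thus any network with rational weights has a circuit of size polynomial in its unrolled description, including networks with convolutions, pooling and skip connections.

### 3.2 Products of norms under composition & addition

A *program* is defined like a ReLU network, except that each activation applies $\sigma$ to some subset of the coordinates and leaves the others unchanged. Its *size* is the maximum of its depth and its dimensions. It has *cost* $c$ if the product of its spectral norms is at most $c$. On a bounded domain, every program is a ReLU network of the same size and cost (Lemma A.1).

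**Lemma 3.1.** *Let $g_1,\dots,g_k$ be programs of costs $c_1,\dots,c_k>0$. Then:*

- *their composition has cost $\prod_ic_i$;*
- *their direct product, acting on disjoint inputs, has cost $\max_ic_i$;*
- *their concatenation, acting on a common input, has cost $(\sum_ic_i^2)^{1/2}$;*
- *their sum has cost $\sum_ic_i$.*

*In each case the size is at most a constant times the sum of the sizes.*

**Lemma 3.2.** *The orthogonal projection onto a closed half-space is a program of depth 2 and cost 1. For $\epsilon\in(0,1]$ and $K\in\mathbb N$, each of the following maps is computed exactly by a program of cost $1+\epsilon$ and size polynomial in $K/\epsilon$:*

1. *the absolute value;*
2. *the sawtooth $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ on $[-2^K,2^K]$;*
3. *sorting $K$ numbers;*
4. *the thermometer code $t\mapsto(\operatorname{clip}_{[0,1]}(t-k))_{k=0}^{K-1}$.*

**Relation to prior work.** Approximating the absolute value by spectrally constrained ReLU networks is an ingredient of [9]; see also [8]. Building a sawtooth by repeated folding is standard [20]. We include short proofs because we need exact outputs and size bounds.

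### 3.3 Compression for discrete inputs

Our main result is the following.

**Theorem 3.3.** *There is an absolute constant $c$, and for every $\epsilon>0$ a constant $C_\epsilon$, with the following property. If $f:\{0,1\}^d\to\{1,\dots,\kappa\}$ has a circuit of size $S$, then some ReLU network $g$ of depth and width at most $C_\epsilon S^c$ satisfies*
$$g(x)=e_{f(x)}\ \text{ for all }x\in\{0,1\}^d,\qquad \Pi(g)\le(1+\epsilon)\sqrt2 .$$
*The same holds on the grid $\{0,\dots,K\}^d$, with depth and width at most $C_\epsilon(KS)^c$, if the circuit reads the coordinates in binary.*

The constant is optimal for *every* non-constant $f$. Some two inputs at distance 1 have different labels, so the map $x\mapsto e_{f(x)}$ has Lipschitz constant exactly $\sqrt2$.

**Proof sketch.** The network does not evaluate the gates in order. It first maps $x$, at cost about $\sqrt2$, to a unit vector $\Phi(x)$, so that distinct inputs receive nearly orthogonal vectors. For $\beta$ slightly below 1, consider the points
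$$\big(\cos\theta\;\Phi(x),\ \beta\sin\theta\;e_{f(x)}\big),\qquad x\in\{0,1\}^d .$$
As $\theta$ runs from $0$ to $\pi/2$, no distance between them increases. A particle that starts at one of them and is pushed along by their moving convex hull stays at its vertex, and so ends at the label.

Pushing can be implemented by half-space projections, which have cost 1. However, the hull may have too many facets. We replace it by a lifted polyhedron with polynomially many constraints. Its points are locally consistent "distributions" over claimed wire values and hashes of these values.

We must then show, with polynomially bounded multipliers, that a wrong claimed output forces a wrong claimed fingerprint $\Phi$. A union bound over gates would double the error at each level of the circuit. Instead, we search for the first wrong wire twice, with independent hashes. If one search ends at a gate, an input of that gate is wrong, so the other search almost always ends earlier. By symmetry, this can happen at most half of the time. Hence a constant fraction of the searches end at an input, whatever the depth.

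**Relation to prior work.** The polyhedron is a Sherali–Adams relaxation [15] over a hash tree [17], and searching for the first error follows [12]. The dynamics discretize Moreau's sweeping process [18] by cyclic projections [19]. The symmetry argument needs only a constant number of hash seeds at a time, which keeps the size polynomial.

### 3.4 Compression for real inputs

Applying Theorem 3.3 at every dyadic scale gives the following.

**Theorem 3.4.** *Let $f:[0,1]^d\to\mathbb R$ be 1-Lipschitz and realized by a ReLU network with rational parameters of total bit length $S>d$. For every $\epsilon\in(0,\frac12]$ there is a ReLU network $g$ of depth and width $(S+\log(1/\epsilon))^{O(1)}$ with*
$$\sup_{x\in[0,1]^d}|f(x)-g(x)|\le\epsilon,\qquad \Pi(g)=O\big(d\log^{3/2}(2d/\epsilon)\big).$$

Nothing is assumed about the layer norms of the given network. The bound on $\Pi(g)$ depends on neither its depth nor its size. The proof handles cell boundaries by a trimmed mean, a variant of the median technique of [21].

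### 3.5 Rademacher complexity bounds

We now return to the bias-free classes of Section 3.1.

**Theorem 3.5.** *There is an absolute constant $c$ such that, for all $S\ge d+\kappa$, there are $Q\le S^c$ and $\gamma\ge S^{-c}$ with the following property. Let $\mathcal F$ be the class of bias-free networks of depth and hidden width $Q$ with $s_l=1$ and $b_l=2Q$, relative to arbitrary reference weights with $\|M_l\|\le1$. Then every classifier with a circuit of size at most $S$ is realized in $\mathcal F$ with margin at least $\gamma$ on all of $\{0,1\}^d$. On every sample from this domain, the right-hand side of (♣) is at most $S^c(1+\log n)/\sqrt n$.*

A *task* is a map $f:\mathcal X\to\{1,\dots,\kappa\}$ on a nonempty set $\mathcal X\subseteq\{0,1\}^d$, for instance a labeled dataset. A bias-free network *solves* it if its margin is at least 1 on $\mathcal X$. Let $W(g)$ be the number of nonzero weights of $g$. Taking infima over all networks that solve $f$, of any depth and width, define
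$$\clubsuit(f)=\inf_g\Gamma(g),\qquad \spadesuit(f)=\inf_gW(g)\log(2+\Gamma(g)).$$
Let $\operatorname{Size}(f)$ be the least circuit size of a classifier that extends $f$.

**Theorem 3.6.** *There is an absolute constant $c$ such that every task satisfies*
$$\operatorname{Size}(f)^{1/c}\le d+\kappa+\clubsuit(f)\le\operatorname{Size}(f)^c,\qquad \operatorname{Size}(f)^{1/c}\le d+\kappa+\spadesuit(f)\le\operatorname{Size}(f)^c .$$

**Interpretation.** Suppose a network with $W$ weights and spectral complexity $\Gamma$ solves a task. By Theorem 3.6, another network solves it with spectral complexity
$$\big(d+\kappa+W\log(2+\Gamma)\big)^{O(1)} .$$
The original norms enter only through a logarithm. Exponential growth with depth is therefore always excess capacity, which answers (**Q1**). What remains is circuit size, up to a polynomial, which answers (**Q2**). At this resolution, a task is compressible with respect to weight norms exactly when it is compressible by pruning and quantization.

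**Relation to prior work.** The lower bounds in Theorem 3.6 use pruning and rounding in the spirit of [3]. The substance is the upper bound on $\clubsuit(f)$. By Theorem 3.5, the bounds of [1, 2] already give polynomial sample complexity for all polynomial-size circuits, a conclusion that [5] reaches with a different loss. The polynomial obtained in [5] is the better one in practice.

## 4 Discussion

Requiring every layer to be 1-Lipschitz does not restrict which classifiers polynomial-size networks can compute on discrete inputs, even at nearly the largest possible margin.

The theorems concern representation. Their exponents are large, and the compressed networks are fully connected and much deeper than the originals. We do not claim that training finds these networks, that the resulting bounds are numerically non-vacuous, or that the factor $d$ in Theorem 3.4 is optimal. Determining the best exponent in Theorem 3.6 is the natural next step.

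## Appendix A: Proofs

Section A.1 treats programs. Section A.2 proves the key inequality for circuits, and Section A.3 turns it into a network. Sections A.4 and A.5 prove the remaining theorems.

### A.1 Programs

*Proof of Lemma 3.1.* Composition is immediate. Since the activations are positively homogeneous, scalar factors can be moved between layers. So whenever $a,a'>0$ and $aa'=c_i$, we can write $g_i(x)=a\,\tilde g_i(a'x)$, where all matrices of $\tilde g_i$ have norm at most 1. After padding with identity layers, the $\tilde g_i$ run in parallel with block-diagonal matrices of norm at most 1.

For the direct product, take $a'=1$ and rescale the outputs. For the concatenation, take $a=1$ and precompose with $x\mapsto(c_ix)_i$. For the sum, take $a=a'=\sqrt{c_i}$, precompose with $x\mapsto(\sqrt{c_i}\,x)_i$ and postcompose with $(y_i)_i\mapsto\sum_i\sqrt{c_i}\,y_i$. ∎

*Proof of Lemma 3.2.* After an affine isometry, a half-space projection is a ReLU on one coordinate.

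(1) Let $k\ge2$ and $\theta_i=i\pi/(2k)$. Start at $(t,0)\in\mathbb R^2$. For $i=1,\dots,k$, project onto the half-plane $\{(u,w):w\cos\theta_i\ge u\sin\theta_i\}$ and then onto $\{(u,w):w\cos\theta_i\ge-u\sin\theta_i\}$.

If $t\ge0$, the first projection moves the point from the ray of angle $\theta_{i-1}$ to the ray of angle $\theta_i$ and multiplies its norm by $\cos(\pi/2k)$. The second does nothing. The case $t<0$ is the mirror image. We end at $(0,|t|\cos^k(\pi/2k))$, and rescaling costs $1+O(1/k)$.

(2) Apply $t\mapsto|t|$, and then $t\mapsto|t-2^i|$ for $i=K-1,\dots,1$. These maps preserve $\tau$ and lead into $[0,2]$, where $\tau(t)=1-|t-1|$.

(3) To sort a pair, pass to the orthonormal coordinates $(a\pm b)/\sqrt2$, take the absolute value of the difference coordinate, and transform back. At most $K^2$ such steps sort $K$ numbers.

(4) Sorting $(t,1)$ and shifting gives $(\min(t,1),\sigma(t-1))$. Start from $\sigma(t)$, apply this map $K$ times to the last coordinate, and discard the remainder.

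In (2)–(4), use absolute values of cost $1+\epsilon/(4K^2)$. ∎

**Lemma A.1.** *Let $g$ be a program of size $T$ and cost 1, and let $\rho\ge\max(1,\|g(0)\|)$. On the ball $\|x\|\le\rho$:*

*(a) $g$ equals a ReLU network of depth and width at most $T$ whose matrices have norm at most 1;*

*(b) there is a bias-free network $\bar g$ of depth at most $T$ and width at most $T+1$, whose matrices have norm at most 1, with $\bar g(x,1)=g(x)/R$ for some $0<R\le6\rho T^{3/2}$.*

*Proof.* Normalize so that all $\|A_l\|\le1$. Let $u_l(x)$ be the state of hidden layer $l$ at $x$ minus its state at $0$, and let $u_0=x$. Then $\|u_l\|\le\rho$, and
$$u_l=\sigma(A_lu_{l-1}+a_l)-\sigma(a_l)$$
for a vector $a_l$ with entries in $[-\rho,\rho]$. On a linear coordinate, take the entry $\rho$. On a ReLU coordinate, take the pre-activation at $x=0$, clipped to $[-\rho,\rho]$.

Thus the vectors $u_l+\sigma(a_l)$ are the states of a ReLU network with biases $c_l=a_l-A_l\sigma(a_{l-1})$, where $a_0=0$. The output bias is $c_L=g(0)-A_L\sigma(a_{L-1})$. This proves (a), with $\|c_l\|\le2\rho\sqrt T$.

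For (b), carry an extra coordinate of constant value $R_0=2\rho T^{3/2}$. The matrices $\left(\begin{smallmatrix}A_l&c_l/R_0\\0&1\end{smallmatrix}\right)$ have norm at most $1+1/T$. Drop the last row in the output layer and divide each matrix by $1+1/T$. Finally, multiply the first matrix on the right by $\operatorname{diag}(1/R_0,\dots,1/R_0,1)$. This gives $R=R_0(1+1/T)^L\le eR_0$. ∎

### A.2 A local certificate for circuits

Fix a circuit of size $S$ and an integer $m\ge20$ with $m^{m-1}\ge S$. In Sections A.2 and A.3, *polynomial* means at most $m^{O(m)}$, with an absolute implied constant. Let $\mathbb F$ be a field of characteristic 2 and order $q\in[m^4,2m^4)$, and put $\alpha=2/m\le1/10$. Then
$$(1+m^2/q)^m\le1+\alpha,\qquad(1-m/q)^m\ge1-\alpha.\tag{1}$$

**The tree.** Take the complete $m$-ary tree of height $m$, with leaves ordered from left to right. Let $u_0$ be the first child of the root, and let $I$ be the set of leaves below it. The leaves in $I$ hold the input bits, padded with zeros. The other leaves hold the gates in topological order, padded with dummy gates. So each leaf $t\notin I$ is the NAND of two earlier leaves, not necessarily distinct.

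**Symbols.** We introduce formal symbols with values in $\mathbb F$.

- For each node $u$ of height $i$ and each seed $r\in\mathbb F^m$, there is a symbol $H_u^r$. Seeds that agree in their first $i$ coordinates name the *same* symbol. In particular, a leaf $t$ has a single symbol $H_t$.
- For each non-root node $v$, each $r\in\mathbb F^m$ and each $s\in\mathbb F$, there is a symbol $P_v^{r,s}$.

Let $\Omega$ be the set of all assignments of values to the symbols.

**Blocks.** A block is a set of symbols together with some rules. There are three kinds.

- For a gate $t$ with inputs $a,b$, the *gate block* is $\{H_t,H_a,H_b\}$, with the rule $H_t=1+H_aH_b$.
- For a node $u$ of height $i\ge1$ with children $u_1,\dots,u_m$, and for each $r$ and $s$, the *node block* consists of $H_u^r$ and all $H_{u_j}^r$ and $P_{u_j}^{r,s}$. Its rules are
$$H_u^r=\sum_{j=1}^mr_i^{\,j-1}H_{u_j}^r,\qquad P_{u_j}^{r,s}=\sum_{k<j}s^{k-1}H_{u_k}^r\quad(1\le j\le m).$$
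- For a leaf $t$, a seed $r$, and a choice of $s_v\in\mathbb F$ for each non-root node $v$ on the path from $t$ to the root, the *path block* consists of the corresponding symbols $H_v^r$ and $P_v^{r,s_v}$. It has no rules.

There are polynomially many blocks. Each has at most $2m+1$ symbols, and hence polynomially many assignments. None of these objects depends on the input.

**Certificates.** A *certificate of degree $k$* for a function $\varphi:\Omega\to\mathbb R$ is an identity $\varphi=\sum_i\varphi_i$ of the following kind. Each $\varphi_i$ depends only on the symbols of at most $k$ blocks, and is nonnegative whenever the rules of those blocks hold. The *weight* of the certificate is $\sum_i\|\varphi_i\|_\infty$. We write $\varphi\succeq\psi$ if $\varphi-\psi$ has a certificate of polynomial weight and of the degree indicated.

Under nonnegative linear combinations, degrees do not grow and weights combine linearly. Under products, degrees add and weights multiply. Each derivation below combines polynomially many products, each of a bounded number of certificates, with polynomially bounded coefficients. Thus all weights are polynomial, uniformly in the input.

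**Errors.** Fix an input $x$. Let $\omega_x\in\Omega$ be the unique assignment that has the padded input on $I$ and obeys all rules. A symbol is *wrong* if its value differs from its value in $\omega_x$. Define the following functions on $\Omega$, where $\mathbb E$ denotes a uniform average over the indicated index:
$$B_v^r=\mathbb 1[H_v^r\text{ is wrong}],\qquad F_v^r=B_v^r\cdot\mathbb E_s\,\mathbb 1[P_v^{r,s}\text{ is not wrong}],\qquad C_v^r=\prod_{v'}F_{v'}^r .$$
The product runs over the non-root nodes on the path from $v$ to the root, including $v$. Thus $C_{\rm root}^r=1$. For leaves we write $B_t=B_t^r$ and $C_t=\mathbb E_rC_t^r$, and we put
$$\Sigma=\sum_tC_t,\qquad\Sigma_I=\sum_{t\in I}C_t,\qquad D=\mathbb E_rB_{u_0}^r .$$
Informally, $F_v^r$ indicates that $v$ is the first wrong child of its parent, and $C_t$ that $t$ is the first wrong leaf.

Each $C_v^r$ is an average of indicators that depend on one path block. So $C_v^r\succeq0$ in degree 1, and likewise $0\preceq D\preceq1$. For non-root $v$ we have the identity $C_v^rB_v^r=C_v^r$.

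**Lemma A.2 (One node).** *Let $u$ have height $i\ge1$ and children $u_1,\dots,u_m$. For all $r$ and $k$, in degree 1,*
$$\sum_{j\le k}F_{u_j}^r\succeq B_{u_k}^r,\qquad\sum_{j\le m}F_{u_j}^r\succeq B_u^r,\tag{2}$$
$$\sum_{j\le m}F_{u_j}^r\preceq1+m^2/q,\tag{3}$$
$$\mathbb E_{r_i}B_u^r\succeq(1-m/q)B_{u_k}^r.\tag{4}$$

*Proof.* Fix $s$ and assume the rules of the node block. If $u_j$ is the first child whose symbol $H_{u_j}^r$ is wrong, then $P_{u_j}^{r,s}$ is not wrong. If $H_u^r$ is wrong, then some child is wrong. Averaging these facts over $s$ gives (2).

For (3) and (4), replace $P_{u_j}^{r,s}$ and $H_u^r$ in each term by the right-hand sides of their rules. Each replacement changes the term by a function on one node block that vanishes under the block's rules. Such a function is both $\succeq0$ and $\preceq0$.

After the replacements, the averages depend only on the symbols $H_{u_j}^r$. These are the same symbols for all $s$ and $r_i$, and they lie in one block. It therefore suffices to check the inequalities pointwise.

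A nonzero polynomial of degree less than $m$ has fewer than $m$ roots, which gives (4). In (3), the children before the first wrong one contribute 0. The first wrong child contributes 1, and each later child contributes at most $m/q$. ∎

**Lemma A.3 (Whole tree).** *In degree 3,*
$$\Sigma\preceq1+\alpha,\tag{5}$$
$$\sum_{t\le a}C_t\succeq(1-\alpha)B_a\quad\text{for every leaf }a,\tag{6}$$
$$D\succeq(1-\alpha)B_a\quad\text{for every }a\in I.\tag{7}$$

*Proof.* Multiplying (3) by $C_u^r$ gives $\sum_jC_{u_j}^r\preceq(1+m^2/q)C_u^r$. Apply this level by level from the root, use (1), and average over $r$. This proves (5).

Let $a=a_0,a_1,\dots,a_m$ be the path from $a$ to the root, and put $Y_i^r=\prod_{l\le i}B_{a_l}^r$ for $i<m$. Each $Y_i^r$ is an indicator on one path block and depends on $r$ only through $r_1,\dots,r_i$. Multiplying (4) at $a_i$ by $Y_{i-1}^r$ gives $\mathbb E_{r_i}Y_i^r\succeq(1-m/q)Y_{i-1}^r$ for $1\le i<m$. With $Y^r=Y_{m-1}^r$, we obtain
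$$\mathbb E_rY^r\succeq(1-\alpha)B_a.\tag{8}$$
If $a\in I$, then $a_{m-1}=u_0$, so $B_{u_0}^r\succeq Y^r$. This proves (7).

For (6), let $\mathcal L_i$ be the set of children of $a_i$ to the left of $a_{i-1}$, and let $\mathcal L=\bigcup_i\mathcal L_i$. Multiply the first relation of (2) at $a_i$ by $Y^rC_{a_i}^r$, and use $Y^rB_{a_{i-1}}^r=Y^r$. This gives
$$Y^rC_{a_i}^r\preceq Y^rC_{a_{i-1}}^r+Y^r\sum_{v\in\mathcal L_i}C_v^r\qquad(1\le i\le m).$$
Summing over $i$ and using $(1-Y^r)C_v^r\succeq0$, we get
$$Y^r\preceq C_a^r+\sum_{v\in\mathcal L}C_v^r .$$
For a non-root inner node $v$ with children $v_j$, the second relation of (2) gives $C_v^r=C_v^rB_v^r\preceq\sum_jC_{v_j}^r$. The subtrees rooted in $\mathcal L$ partition the leaves $t<a$. Descending to the leaves therefore yields $Y^r\preceq\sum_{t\le a}C_t^r$. Now average over $r$ and apply (8). ∎

**Proposition A.4.** *For every input $x$ and every leaf $a$, in degree 6,*
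$$D\succeq(1-10/m)\,B_a .$$

*Proof.* Write $\Sigma_{<t}=\sum_{t'<t}C_{t'}$. Let $t\notin I$ be a gate with inputs $b,b'<t$. By (6), we have $\Sigma_{<t}\succeq(1-\alpha)B_b$ and $\Sigma_{<t}\succeq(1-\alpha)B_{b'}$. Multiply these by $B_b$ and $1-B_b$, respectively, and add. Together with the gate's rule, this gives
$$\Sigma_{<t}\succeq(1-\alpha)\big(B_b+(1-B_b)B_{b'}\big)\succeq(1-\alpha)B_t$$
in degree 4. Since $C_tB_t=C_t$, it follows that $C_t\Sigma_{<t}\succeq(1-\alpha)C_t$ in degree 5.

We now use the symmetry between the two searches. Multiplying (5) by $\Sigma$ gives
$$(1+\alpha)\Sigma\succeq\Sigma^2=2\sum_tC_t\Sigma_{<t}+\sum_tC_t^2\succeq2(1-\alpha)(\Sigma-\Sigma_I).$$
Hence $(1-3\alpha)\Sigma\preceq2(1-\alpha)\Sigma_I$. As $\alpha\le1/10$, we conclude that $\Sigma\preceq3\Sigma_I$ in degree 5.

For $t\in I$, multiplying (7) by $C_t$ gives $C_t(1-D)\preceq\alpha C_t$. Therefore, in degree 6,
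$$\Sigma(1-D)\preceq3\Sigma_I(1-D)\preceq3\alpha\Sigma_I\preceq3\alpha\Sigma .$$
Combining this with (6) and (5), we obtain
$$(1-3\alpha)(1-\alpha)B_a\preceq(1-3\alpha)\Sigma\preceq\Sigma D\preceq(1+\alpha)D .$$
Finally, $(1-3\alpha)(1-\alpha)/(1+\alpha)\ge1-5\alpha=1-10/m$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: The fingerprint.** Let $j=(r,\lambda)$ range over the $N=q^{m+1}$ pairs of a seed $r$ and an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$. Define the functions $\chi_j=(-1)^{\lambda(H_{u_0}^r)}$ on $\Omega$, and the unit vector
$$\Phi(x)=N^{-1/2}\big(\chi_j(\omega_x)\big)_j .$$
Averaging over $\lambda$ gives the identity
$$N^{-1/2}\sum_j\Phi(x)_j\,\chi_j=1-D\quad\text{on }\Omega.\tag{9}$$

We claim that $\Phi$ is computed on $\{0,1\}^d$ by a program of polynomial size and cost $\sqrt2(1+1/m)$. The value of $H_{u_0}^r$ in $\omega_x$ is $\mathbb F_2$-linear in $x$, so $\chi_j(\omega_x)=(-1)^{\langle k_j,x\rangle}$ for some $k_j\in\{0,1\}^d$. A given coordinate of $k_j$ is $\lambda$ applied to a field element that depends only on $r$. It therefore equals 1 for at most half of the indices $j$.

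Let $d'\in[d,2d)$ be a power of two. Let $h_1,\dots,h_{d'}\in\{\pm1\}^d$ be the rows of a Hadamard matrix of order $d'$, restricted to $d$ columns. Let $A$ be the matrix with rows $(k_j\odot h_l)/\sqrt{Nd'}$, where $\odot$ is the entrywise product. Then $A^\top A=\frac1N\sum_j\operatorname{diag}(k_j)$, so $\|A\|\le1/\sqrt2$.

The integer $\langle k_j\odot h_l,x\rangle\in[-d,d]$ has the same parity as $\langle k_j,x\rangle$. Apply $t\mapsto\tau(\sqrt{Nd'}\,t)/\sqrt{Nd'}$ to every coordinate of $Ax$, at total cost $1+1/m$. Then sum over $l$ with weights $1/\sqrt{d'}$, at cost 1. Coordinate $j$ now equals $N^{-1/2}(\langle k_j,x\rangle\bmod2)$. The coordinatewise map $t\mapsto N^{-1/2}-2t$ has cost 2 and produces $\Phi(x)$. This proves the claim.

**Step 2: A space of polynomial dimension.** Equip the real functions on $\Omega$ with the inner product of the uniform probability measure. Let $\mathcal H$ be the span of the functions that depend on at most six blocks.

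Define a set $\mathcal A\subset\mathcal H$ as follows. For every choice of at most six blocks and every assignment to their symbols, include the indicator of that assignment. If the assignment violates a rule of these blocks, include the negative of the indicator as well. The set $\mathcal A$ spans $\mathcal H$, has polynomial size, and does not depend on $x$.

Put $\beta=\sqrt{1-10/m}$. Expanding the certificate of Proposition A.4 in indicators gives, for every $x$ and every leaf $t$,
$$D-\beta^2B_t=\sum_{a\in\mathcal A}\mu_aa,\qquad\mu_a\ge0,\qquad\sum_a\mu_a\le\Lambda,\tag{10}$$
where $\Lambda$ is polynomial and independent of $x$ and $t$.

Let $y_x\in\mathcal H$ represent evaluation at $\omega_x$, so that $\langle\varphi,y_x\rangle=\varphi(\omega_x)$ for $\varphi\in\mathcal H$. Since $\omega_x$ obeys all rules, $\langle a,y_x\rangle\ge0$ for all $a\in\mathcal A$.

For an orthonormal basis $(\psi_i)$ of $\mathcal H$, we have $\|y_x\|^2=\sum_i\psi_i(\omega_x)^2$. The space $\mathcal H$ is invariant under translations of $\Omega$, so this sum is the same at every point. Averaging over $\Omega$ gives $\|y_x\|^2=\dim\mathcal H$. Set $\eta=1/(2m\sqrt{\dim\mathcal H})$.

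**Step 3: The moving polyhedron.** Let $t_1,\dots,t_\kappa$ be the output leaves, and put $o_i=\mathbb 1[H_{t_i}=1]\in\mathcal H$. For $\theta\in[0,\pi/2]$, let $\mathcal K_\theta$ be the set of points $\xi=(z,w,p)\in\mathbb R^N\times\mathbb R^\kappa\times\mathcal H$ with
$$\langle a,p\rangle\ge0,\qquad\langle1,p\rangle=\eta,\qquad\eta z_j=\cos\theta\,N^{-1/2}\langle\chi_j,p\rangle,\qquad\eta w_i=\beta\sin\theta\,\langle o_i,p\rangle$$
for all $a\in\mathcal A$, $j$ and $i$. This is an intersection of a polynomial number $M$ of half-spaces, none of which depends on $x$. Their coefficient vectors have norm at most 2.

Fix $x$. The polyhedron $\mathcal K_\theta$ contains the point
$$v_\theta=\big(\cos\theta\,\Phi(x),\ \beta\sin\theta\,e_{f(x)},\ \eta y_x\big),$$
whose derivatives in $\theta$ satisfy $\|\dot v_\theta\|,\|\ddot v_\theta\|\le1$. For any point $\xi$, let $\nu_\theta(\xi)$ be its largest distance to one of the $M$ half-spaces. We claim that
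$$\langle\dot v_\theta,\xi-v_\theta\rangle\ge-\Lambda'\nu_\theta(\xi),\qquad\Lambda'=2(\Lambda+\sqrt N+3)/\eta.\tag{11}$$

Write $\nu=\nu_\theta(\xi)$, $y=p/\eta$ and $t=t_{f(x)}$. Each constraint holds at $\xi$ up to an error of $2\nu$. The left-hand side of (11) equals
$$-\sin\theta\,\big(\langle\Phi(x),z\rangle-\cos\theta\big)+\beta\cos\theta\,\big(w_{f(x)}-\beta\sin\theta\big).$$
Substitute the equality constraints, and use (9) and $o_{f(x)}=1-B_t$. Up to an error of $2\nu(\sqrt N+3)/\eta$, the expression becomes
$$\sin\theta\cos\theta\,\langle D-\beta^2B_t,\,y\rangle .$$
By (10), this is at least $-2\nu\Lambda/\eta$, which proves (11).

**Step 4: Tracking the vertex.** Let $\mathcal P_\theta$ apply the $M$ half-space projections of $\mathcal K_\theta$ one after another. It is a program of cost 1.

Each projection decreases the squared distance to $v_\theta$ by at least the square of its step length. The step lengths sum to at least $\nu_\theta(\xi)$, because the trajectory visits every half-space. By the Cauchy–Schwarz inequality,
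$$\|\mathcal P_\theta\xi-v_\theta\|^2\le\|\xi-v_\theta\|^2-\nu_\theta(\xi)^2/M.\tag{12}$$

Let $\delta=\pi/(2T)$ for an integer $T$, and abbreviate $v_k=v_{k\delta}$. The program computes
$$\xi_0=(\Phi(x),0,0),\qquad\xi_k=\mathcal P_{k\delta}\,\xi_{k-1}\quad(k=1,\dots,T).$$
We have $\|\xi_0-v_0\|=1/(2m)$. By (12) and $\|v_k-v_{k-1}\|\le\delta$, it follows that $\|\xi_{k-1}-v_k\|\le1/(2m)+\pi/2\le2$ for all $k$.

Put $\nu=\nu_{k\delta}(\xi_{k-1})$. Taylor's theorem gives $\|v_k-v_{k-1}-\delta\dot v_{k\delta}\|\le\delta^2/2$. Together with (11), this yields
$$\begin{aligned}\|\xi_{k-1}-v_{k-1}\|^2&\ge\|\xi_{k-1}-v_k\|^2+2\langle v_k-v_{k-1},\,\xi_{k-1}-v_k\rangle\\&\ge\|\xi_{k-1}-v_k\|^2-2\delta\Lambda'\nu-2\delta^2 .\end{aligned}$$
Applying (12), we obtain
$$\|\xi_k-v_k\|^2-\|\xi_{k-1}-v_{k-1}\|^2\le2\delta\Lambda'\nu-\nu^2/M+2\delta^2\le(M\Lambda'^2+2)\delta^2 .$$
Summing over $k$ gives
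$$\|\xi_T-v_T\|^2\le\frac1{4m^2}+\frac{\pi^2(M\Lambda'^2+2)}{4T},$$
which is at most $1/m^2$ for a polynomial $T$ that does not depend on $x$.

**Step 5: Reading off the label.** The middle component $w$ of $\xi_T$ satisfies $\|w-\beta e_{f(x)}\|\le1/m$. Applying
$$t\mapsto\operatorname{clip}_{[0,1]}\Big(\frac{t-1/m}{\beta-2/m}\Big)$$
to each coordinate of $w$ returns $e_{f(x)}$ exactly. Clipping consists of two half-space projections, so the total cost is
$$\frac{\sqrt2\,(1+1/m)}{\beta-2/m}=\sqrt2\,\big(1+O(1/m)\big).$$

Choose $m_\epsilon\ge20$ so that this is at most $(1+\epsilon)\sqrt2$ for all $m\ge m_\epsilon$. Take the least $m\ge m_\epsilon$ with $m^{m-1}\ge S$. Either $m=m_\epsilon$, or $(m-1)^{m-2}<S$ and hence $m^m\le S^2$. The size is therefore at most $C_\epsilon S^c$ with $c$ absolute. Lemma A.1(a), applied after rescaling the output, gives the ReLU network.

On the grid $\{0,\dots,K\}^d$, first apply the thermometer code to every coordinate, at cost arbitrarily close to 1. The label is a function of the resulting $dK$ bits with circuit size $(KS)^{O(1)}$. Apply the Boolean case with a smaller $\epsilon$. ∎

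### A.4 Proof of Theorem 3.4

By adjusting the output bias, we may assume $f(0)=0$. Put $J=\lceil\log_2(2\sqrt d/\epsilon)\rceil$, $K=6d(J+1)$ and $\vartheta_k=0.45+k/(10K)$ for $0\le k\le K$.

**Soft bits.** At level $j\in\{0,\dots,J\}$, consider the $2d$ values $\tau(2^jx_i)$ and $\tau(2^jx_i+\frac12)$. Each such value $\zeta$ has $K$ *soft bits*
$$\operatorname{clip}_{[0,1]}\big(10K(\zeta-\vartheta_{k-1})\big),\qquad k=1,\dots,K,$$
which form a thermometer code. By Lemmas 3.1 and 3.2, the map from $x$ to all soft bits of levels at most $j$ has cost $O(2^jK)$.

Call an index $k$ *good* for $x$ if none of the $2d(J+1)$ values lies in $(\vartheta_{k-1},\vartheta_k)$. At most $K/3$ indices are not good. The soft bits with a good index $k$ equal the Boolean values $\mathbb 1[\zeta\ge\vartheta_k]$.

**Locating the input.** Fix $k$ and write $\vartheta=\vartheta_k$. As functions of the phase $2^jx_i$ modulo 2, the two Boolean values switch alternately at $\vartheta-\frac12$, $\vartheta$, $\frac32-\vartheta$ and $2-\vartheta$. Together they confine the phase to a known closed arc of length at most $0.6$.

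An interval of length at most $1.2$ meets at most one translate of this arc by $2\mathbb Z$. Starting from $x_i\in[0,1]$, induction shows that the bits up to level $j$ confine $2^jx_i$ to a known interval of length at most $0.6$. They thus determine, in polynomial time, nested boxes in $[0,1]^d$ that contain $x$ and have sides at most $2^{-j}$. Let $z_{k,j}$ be their centers, and set $z_{k,-1}=0$.

**Increments.** Let $\tilde f$ be $f$ rounded to the nearest multiple of $2^{-J}$, and put
$$\Delta_{k,j}=\tilde f(z_{k,j})-\tilde f(z_{k,j-1}).$$
On bit patterns that give an empty box, set $\Delta_{k,j}=0$. Since $f$ is 1-Lipschitz, $|\Delta_{k,j}|\le3\sqrt d\,2^{-j}$.

After adding a constant, $\Delta_{k,j}$ is a nonnegative multiple of $2^{-J}$ of size $O(\sqrt d\,2^{-j})$. Each of its binary digits has a circuit of size $(S+J)^{O(1)}$ in the bits of index $k$ and levels at most $j$. By the construction in Section A.3, each digit has a program of cost 2. The rule for sums gives a program for $\Delta_{k,j}$ of cost $O(\sqrt d\,2^{-j})$.

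**Assembly.** Feed these programs with the soft bits. For fixed $j$, different indices $k$ use disjoint soft bits. Hence $x\mapsto(\Delta_{k,j})_{k=1}^K$ has cost $O(\sqrt d\,K)$, and the sum over $j$ has cost $O(\sqrt d\,KJ)$. For good $k$, coordinate $k$ of this sum telescopes to $\tilde f(z_{k,J})$, which is within $\epsilon$ of $f(x)$.

Finally, sort the $K$ coordinates and average the middle third, at cost $O(K^{-1/2})$. Each averaged entry lies between two good entries, so the result is within $\epsilon$ of $f(x)$. The total cost is $O(J\sqrt{dK})=O(dJ^{3/2})$, and Lemma A.1(a) gives the network. ∎

### A.5 Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* Theorem 3.3 gives a program for $x\mapsto e_{f(x)}/2$ of cost 1 and size $S^{O(1)}$. Lemma A.1(b) turns it into a bias-free network with all $\|A_l\|\le1$ and margin $S^{-O(1)}$.

Pad this network to a common depth and width $Q=S^{O(1)}$, using zero rows and columns, and identity layers in front. The identity layers are harmless because $(x,1)\ge0$. Every row of $A_l-M_l$ has norm at most 2, so the network lies in $\mathcal F$. In (♣), we have $\tilde C_l=8Q\sqrt{d+1}/\gamma$ and $W_{\max}\le Q^2$, which gives the bound. ∎

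*Proof of Theorem 3.6.* For the upper bounds, multiply the last layer of the network above by $1/\gamma$. The result solves the task, with $\Gamma\le Q^{5/2}/\gamma$ and $W\le Q^3$.

For the lower bounds, let $g$ solve the task. By homogeneity, $g$ is $\Pi(g)$ times a network with all $\|A_l\|=1$, and we work with these matrices. Put
$$\rho=2\sqrt{d+1}\,\Pi(g),\qquad G=2\sqrt{d+1}\,\Gamma(g).$$
The margin forces $\rho\ge1$. Since also $\|A_l^\top\|_{2,1}\ge1$, each of $\rho$, $L$ and $\|A_l^\top\|_{2,1}$ is at most $G$.

Let $\delta=1/(2G^2)$. If every matrix is perturbed by at most $\delta$ in spectral norm, the output of $g$ moves by at most
$$\tfrac\rho2\big((1+\delta)^L-1\big)\le\rho L\delta\le\tfrac12 .$$
The margin then drops by at most $\sqrt2/2$, so the predictions on $\mathcal X$ are unchanged.

Round each of the $W$ nonzero weights to a common dyadic grid, with error at most $\delta/(2W)$. This perturbs each matrix by at most $\delta/2$ and leaves $O(\log(2WG))$ bits per weight. The rounded network and its argmax can be evaluated exactly in time polynomial in $d$, $\kappa$, $W$ and $\log(2G)$. This proves the lower bound for $\spadesuit(f)$.

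For $\clubsuit(f)$, first set to zero all rows of norm at most $\delta^2/(4G)$. The squared Frobenius norm of the change in a layer is at most $G\cdot\delta^2/(4G)=\delta^2/4$. At most $4G^2/\delta^2=16G^6$ rows per layer remain. Only the weights among the inputs and the remaining neurons affect the output, and their number is polynomial in $d$ and $G$. Rounding these weights as before keeps the total perturbation at most $\delta$, and gives a circuit of size polynomial in $d$, $\kappa$ and $G$. ∎
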